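# A Tight Bound on the Deterministic Parallel Time of Linear Programming with Short Integer Coefficients in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs with $n$ inequalities and integer coefficients of absolute value at most $2^w$. It is proved that a deterministic CRCW-PRAM with $n$ processors needs $\Omega(\min\{w/\log n,\ \log\log n\})$ steps to decide feasibility in two variables, whatever its instruction set and memory size. Conversely, in any fixed dimension $d$ and for $\log n\le w\le\log^2 n$, the problem is solved exactly in $O(w/\log n)$ time by $n$ processors with unit-cost arithmetic on $O(w)$-bit words. For fixed $d\ge2$ and $\log n\le w\le \log n\log\log n$, the time on such a machine is therefore $\Theta(w/\log n)$.

## 1. Introduction

A linear program with $n$ inequalities and a fixed number $d$ of variables can be solved sequentially in linear time [13], and by $n$ randomized processors almost surely in constant time [3]. Ajtai and Megiddo [2] gave a deterministic $n$-processor algorithm with $O((\log\log n)^d)$ rounds of arithmetic. Goodrich and Ramos [11] attained this time on a CRCW-PRAM with linear work (see also [8]). The lower bound quoted in [2] is $\Omega(\log\log n)$, and it comes from finding a maximum [16], that is, from the case $d=1$.

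The processors of [2] have no access to the bits of the coefficients. We ask how much time can be saved when they do. The maximum of $O(\log n)$-bit integers can be found in constant time [10], and that of $w$-bit integers in $O(\log\log w)$ time [5]. The bound $\Omega(\log\log n)$ was extended to machines with arbitrary instructions by Fich, Meyer auf der Heide, Ragde, and Wigderson [9], using Ramsey theory. Berkman, Matias, and Ragde [5] proved it for integers of $n^{O(\log\log n)}$ bits. By their upper bound, no reduction from the maximum can give it for coefficients of polylogarithmic length.

We show that two variables behave differently from one. With $n$ processors, deciding feasibility in the plane requires
$$\Omega(\min\{w/\log n,\ \log\log n\})$$
deterministic steps, for any instruction set (Theorem 3.8). Thus $\log n\log\log n$ bits already force $\Omega(\log\log n)$ steps, and they do so even with $n2^{\sqrt{\log n}}$ processors. With that many processors and unrestricted memory, the one-variable problem with such coefficients takes constant time. For $2\le d\le n/4$ variables, $w$ may be replaced by $dw$ in the lower bound (Theorem 4.2).

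We also give an $O(w/\log n)$-time $n$-processor algorithm for every fixed $d$ and $\log n\le w\le\log^2n$, using arithmetic on $O(w)$-bit words (Theorem 5.3). For polynomially bounded coefficients it reduces the time from $O((\log\log n)^d)$ to a constant. Our bounds match for $d\ge2$ up to $w=\log n\log\log n$. We do not determine the complexity for longer coefficients.

Our adversary fixes a few inputs in each step so as to occupy the memory cells for which there is much competition. This device is familiar from [6; 7; 9], and adversaries that choose at random were studied by MacKenzie [12]. Recursively nested planar instances appear in communication lower bounds such as [4]. The difficulty here is that the occupying constraints must be harmless, yet the machine must treat them like constraints that would change the answer. We obtain such constraints from the classical smoothing property of the Radon transform [14]. The algorithm combines volume reduction, as in the ellipsoid method (see [15]), with rounding after an affine change of coordinates, as in [1].

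## 2. Preliminaries

Logarithms are to base 2. A program has *$w$-bit coefficients* if they are integers of absolute value at most $2^w$.

**Definition 2.1.** An *unrestricted PRAM* has processors numbered $1,\dots,P$, where $P\ge n$, and countably many memory cells. In one step each processor may write a value into one cell, and afterwards reads one cell. The value and the two addresses are arbitrary functions of its state. Its next state is an arbitrary function of its state and the value read. Among processors writing into the same cell, the one with the least number succeeds.

Initially processor $i\le n$ holds the $i$th constraint, and nothing else depends on the input. The answer is left in a designated cell. The machine is deterministic and may depend on $n$, $d$, and $w$. Processors and cells are both called *components*, and the state of a cell is its content.

We need one analytic estimate. It says that the average of a function along a line usually changes little when the line is moved slightly.

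**Proposition 2.2.** *Let $f:[0,1]\times\mathbb R\to\mathbb R$ be bounded and measurable, with bounded support. Let $h$ be an affine function with $|h|\le\gamma$ on $[0,1]$, and put*
$$D(a,b)=\int_0^1\big(f(x,ax+b+h(x))-f(x,ax+b)\big)\,dx .$$
*Then $\iint_{\mathbb R^2}D(a,b)^2\,da\,db\le4\pi\gamma\iint f^2$.*

*Proof:* Let $F(x,\omega)=\int f(x,y)e^{-2\pi i\omega y}dy$. The Fourier transform of $D$ in the variable $b$ is
$$\hat D(a,\omega)=\int_0^1F(x,\omega)\,(e^{2\pi i\omega h(x)}-1)\,e^{2\pi i\omega ax}\,dx .$$
For fixed $\omega\ne0$, this is a Fourier transform in $x$, evaluated at $-\omega a$. By Plancherel's theorem and the inequality $|e^{i\theta}-1|^2\le2|\theta|$,
$$\int|\hat D(a,\omega)|^2da=\frac1{|\omega|}\int_0^1|F(x,\omega)|^2\,|e^{2\pi i\omega h(x)}-1|^2dx\le4\pi\gamma\int_0^1|F(x,\omega)|^2dx .$$
Integrate over $\omega$ and apply Plancherel's theorem to both sides. ∎

## 3. The lower bound in the plane

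Fix an unrestricted PRAM that runs for $T\ge1$ steps. Put
$$q=\max\{2^{13},P/n\},\qquad \tau_t=q^{8^t},\qquad \delta=n^{-5}.$$
We assume that
$$w\ge5T\log n+4\qquad\text{and}\qquad\tau_T\le n^{1/4},\tag{1}$$
and we will find a feasible input and an infeasible input that receive the same answer. Note that (1) implies $n\ge2^{52\cdot8^T}$.

### 3.1 Points near random lines

Let $M=2^{w-2}$. For $(x,y)\in[0,1]\times[-1,3]$, put $X=\lfloor Mx\rfloor$ and $Y=\lfloor My\rfloor$. A *red* point at $(x,y)$ stands for the constraint $Xu+v\ge Y$ on the variables $u,v$. A *blue* point stands for $Xu+v\le Y$. These constraints have $w$-bit coefficients. They ask for a line that passes on or above the rounded red points and on or below the rounded blue ones.

An *insertion* consists of a position $i\in\{1,\dots,n\}$ and a red or blue constraint. Let $\Omega$ be the finite set of all insertions. If $B$ is an input and $Z$ is a set of insertions with distinct positions, then $B+Z$ is the input obtained from $B$ by putting these constraints in their positions.

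Choose independent affine functions $g_1,\dots,g_T$, where $g_t(0)$ and $g_t(1)$ are independent and uniform in $[0,\delta^{t-1}]$. Let $\ell_t=g_1+\dots+g_t$ and $\ell_0=0$. On $[0,1]$ we have
$$0\le\ell_T-\ell_t\le2\delta^t\qquad(0\le t\le T).\tag{2}$$

These lines determine distributions $\mu_1,\dots,\mu_T$ and $\nu$ on $\Omega$. In each of them the position, the color, and $x\in[0,1]$ are uniform and independent, and $y$ is as follows.

| | red | blue |
|---|---|---|
| $\mu_t$ | $\ell_t(x)-3\delta^t$ | $\ell_t(x)+3\delta^t$ |
| $\nu$ | $\ell_T(x)+3\delta^T$ | $\ell_T(x)-3\delta^T$ |

**Proposition 3.1.** *For every choice of the lines, any set of constraints generated by $\mu_1,\dots,\mu_T$ is feasible. Three constraints drawn independently from $\nu$ are infeasible with probability at least $1/48$.*

*Proof:* The slope of $\ell_T$ is at most 2 in absolute value. Hence replacing $(x,y)$ by $(X/M,Y/M)$ changes $y-\ell_T(x)$ by at most $3/M<\delta^T$. By (2), the red points of every $\mu_t$ remain below $\ell_T$ after this rounding, and the blue ones remain above it. This proves the first claim.

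The red points of $\nu$ remain strictly above $\ell_T$, and the blue ones strictly below it. With probability $1/48$, the three points have $x_1\le x_2\le x_3$ and colors red, blue, red. The difference between a feasible line (in the scaled coordinates) and $\ell_T$ would then be an affine function that is positive at two points and negative between them. ∎

Nevertheless, $\mu_t$ and $\nu$ look alike to tests that are chosen before $g_t$.

**Proposition 3.2.** *Fix $g_1,\dots,g_{t-1}$ and a countable indexed family $\mathcal E$ of subsets of $\Omega$, with no insertion in more than $n^2$ of them. With probability at least $1-128\pi/n$ over $g_t,\dots,g_T$,*
$$|\mu_t(E)-\nu(E)|\le1/n\qquad\text{for all }E\in\mathcal E .\tag{3}$$

*Proof:* Fix $g_{t+1},\dots,g_T$ as well, and put $s=\delta^{t-1}$. Consider one color. Its lines under $\mu_t$ and under $\nu$ lie in the strip
$$\{(x,y)\mid 0\le x\le1,\ |y-\ell_{t-1}(x)|\le2s\},$$
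whose area is $4s$. They differ by an affine function $h$ that does not depend on $g_t$, and $|h|\le8\delta s$ on $[0,1]$.

Let $f_E(x,y)$ be the fraction of positions for which the insertion of the point $(x,y)$, with this color, belongs to $E$. Set $f_E=0$ outside the strip and wherever $y\notin[-1,3]$. Then $\sum_Ef_E^2\le\sum_Ef_E\le n^2$ everywhere.

Let $D_E$ be the difference between the averages of $f_E$ along the two lines. The slope and intercept of $g_t$ are uniformly distributed over a region of area $s^2$. Proposition 2.2 therefore gives
$$\mathbb E\sum_ED_E^2\le s^{-2}\cdot4\pi\cdot8\delta s\cdot4sn^2=128\pi n^{-3}.$$
Now $\mu_t(E)-\nu(E)$ is the mean of the values of $D_E$ for the two colors. By convexity, the same bound holds for $\mathbb E\sum_E(\mu_t(E)-\nu(E))^2$. The claim follows from Markov's inequality. ∎

### 3.2 Insertions that do not interact

**Definition 3.3.** Let $B$ be an input and let $G\subseteq\Omega$. For each $z\in G$, let $K(z)\subseteq U(z)$ be finite sets of components, where $K(z)$ contains the processor whose number is the position of $z$. Two insertions $z,z'\in G$ are *compatible* if
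$$K(z)\cap U(z')=K(z')\cap U(z)=\emptyset .$$
We call $(B,G,K,U)$ a *$t$-system* if, for every set $Z\subseteq G$ of pairwise compatible insertions, the following hold after step $t$:

(i) for $z\in Z$, each component in $K(z)$ has the same state on $B+Z$ as on $B+z$;

(ii) every component outside $\bigcup_{z\in Z}K(z)$ has the same state on $B+Z$ as on $B$.

Informally, $K(z)$ holds the components that may know about $z$, and $U(z)$ also holds the cells they have used. Compatible insertions have distinct positions. A $t$-system remains a $t$-system when $G$ is replaced by a subset.

**Proposition 3.4.** *Let $(B,G,K,U)$ be a $t$-system and let $Z_0\subseteq G$ be pairwise compatible. Suppose that every member of $G'\subseteq G$ is compatible with every member of $Z_0$. Then $(B+Z_0,G',K,U)$ is a $t$-system. For $z\in G'$, the components in $K(z)$ have the same states after step $t$ on $B+Z_0+z$ as on $B+z$.*

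*Proof:* Given a pairwise compatible $Z\subseteq G'$, apply Definition 3.3 to $Z_0\cup Z$, to $Z_0$, and to the sets $Z_0\cup\{z\}$, and compare the resulting states. ∎

We next extend a $(t-1)$-system $(B,G,K,U)$ by one step. All reads and writes in the rest of this subsection are those of step $t$.

For a cell $c$, let $\pi_B(c)$ be the least number of a processor that writes into $c$ on $B$. Let $p(z,c)$ be the least number of a processor in $K(z)$ that writes into $c$ on $B+z$. In either case the value is $P+1$ if there is no such processor. For $1\le j\le P+1$, put
$$W(c,j)=\{z\in G\mid p(z,c)<j\}.$$
Obtain $K^+(z)$ from $K(z)$ by adding

(a) every cell $c$ such that processor $\pi_B(c)$ belongs to $K(z)$ or $z\in W(c,\pi_B(c))$, and then

(b) every processor that, on $B$, reads a cell which is in $K(z)$ or was added in (a).

Let $U^+(z)$ consist of $U(z)$, $K^+(z)$, and all cells that processors in $K(z)$ write on $B$, write on $B+z$, or read on $B+z$. The cells in (a) are among those written, so
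$$|U^+(z)|\le4|U(z)|+\#\{\text{processors in }K^+(z)\}.\tag{4}$$

**Proposition 3.5.** *$(B,G,K^+,U^+)$ is a $t$-system.*

*Proof:* Let $Z$ be pairwise compatible with respect to $K^+,U^+$. It is then pairwise compatible with respect to $K,U$. Hence on $B+Z$ the processors in $K(z)$, $z\in Z$, choose their addresses and values as on $B+z$, and the others choose them as on $B$.

Suppose that a cell $c$ lies in no $K^+(z)$, $z\in Z$. Its old content on $B+Z$ is as on $B$. By (a), processor $\pi_B(c)$, if it exists, writes what it writes on $B$, and no processor with a smaller number writes into $c$. So the new content is also as on $B$.

Suppose that $c\in K^+(z)$. For every other $z'\in Z$ we have $c\notin U^+(z')$. Hence the processors in $K(z')$ write into $c$ neither on $B+Z$ nor on $B+z$. All remaining processors act alike on these two inputs, and the old contents of $c$ agree. So the new contents agree.

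Applying these two cases to $Z$ and to $\{z\}$, we see that a cell has the same new content on $B+Z$ and on $B+z$ whenever it lies outside $K^+(z')$ for all $z'\in Z\setminus\{z\}$. In particular, this holds for every cell in $U^+(z)$.

A processor in $K^+(z)$ has the same old state on $B+Z$ and on $B+z$. It reads a cell in $U^+(z)$: this follows from the definition of $U^+(z)$ if the processor is in $K(z)$, and from (b) otherwise. Its new states therefore agree. Finally, a processor in no $K^+(z)$ has the same old state as on $B$. By (b) it reads a cell in no $K^+(z)$, so its new state is as on $B$. ∎

### 3.3 Occupying the heavy cells

We construct random $t$-systems $(B_t,G_t,K_t,U_t)$ such that $|U_t(z)|\le\tau_t$ for all $z\in G_t$. Let $B_0$ consist of $n$ copies of the constraint $0\le1$, and let $G_0=\Omega$. Let $K_0(z)=U_0(z)$ contain only the processor at the position of $z$.

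*Stage $t$* starts from $(B,G,K,U)=(B_{t-1},G_{t-1},K_{t-1},U_{t-1})$. Write $\tau=\tau_{t-1}$. The notation $p(z,c)$ and $W(c,j)$ will refer to this system.

1. Call a cell $c$ *heavy* if $\mu_t(W(c,P+1))>\tau^6/n$. Each insertion lies in at most $\tau$ of the sets $W(c,P+1)$, so there are at most $n/\tau^5$ heavy cells.

2. Draw $m=\lfloor n/\tau^4\rfloor$ independent samples from $\mu_t$. A sample is *isolated* if it belongs to $G$ and is compatible with every other sample that belongs to $G$. Let $Z_0$ be the set of isolated samples. Put $B_t=B+Z_0$, and write $j_c=\pi_{B_t}(c)$.

3. Let $G'$ consist of the members of $G$ that are compatible with all the samples in $G$. Put
$$G''=G'\setminus\bigcup_{c\text{ heavy}}W(c,j_c).$$

4. By Proposition 3.4, $(B_t,G'',K,U)$ is a $(t-1)$-system, and the values $p(z,c)$ for $z\in G''$ are unchanged in it. Apply Proposition 3.5 to this system to obtain $K_t$ and $U_t$. Put $G_t=\{z\in G''\mid |U_t(z)|\le\tau^8\}$.

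Stage $t$ makes no use of $g_{t+1},\dots,g_T$.

Call stage $t$ *balanced* if (3) holds for all the sets $W(c,j)$ and all the sets $\{z\in G\mid e\in K(z)\}$, where $e$ is a component. This family is determined by the earlier stages, so it is independent of $g_t,\dots,g_T$. An insertion lies in at most $\tau(P+2)\le n^2$ of its members. By Proposition 3.2,
$$\Pr[\text{all }T\text{ stages are balanced}]\ge1-128\pi T/n\ge1/2.\tag{5}$$

**Proposition 3.6.** *If stages $1,\dots,t$ are balanced, then for every component $e$,*
$$\nu\{z\in G_t\mid e\in K_t(z)\}\le\tau_t/n .$$
*Moreover, if $t\ge1$ then, in the notation of stage $t$,*
$$\nu\{z\in G''\mid e\in K_t(z)\}\le2\tau^6/n.\tag{6}$$

*Proof:* For $t=0$ the measure is at most $1/n$. For $t\ge1$ it suffices to derive (6) from the claim for $t-1$.

A cell $c$ belongs to $K_t(z)$ only if $c\in K(z)$, or processor $j_c$ is in $K(z)$, or $z\in W(c,j_c)$. Each of the first two events has measure at most $\tau/n$. If $c$ is heavy, the third does not occur in $G''$. Otherwise its measure is at most $(\tau^6+1)/n$, because the stage is balanced.

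A processor belongs to $K_t(z)$ only if it belongs to $K(z)$, or the one cell it reads on $B_t$ in step $t$ belongs to $K_t(z)$. In all cases the measure is at most $(\tau^6+3\tau+1)/n\le2\tau^6/n$. ∎

**Proposition 3.7.** *Fix $g_1,\dots,g_T$ and the samples of the stages before $t$, and suppose that stages $1,\dots,t$ are balanced. Then the expectation of $\nu(G_{t-1}\setminus G_t)$ over the samples of stage $t$ is at most $10/\tau_{t-1}$.*

*Proof:* The fixed data determine whether these stages are balanced, and which cells are heavy. Given these data, the new samples are still independent with distribution $\mu_t$.

By Proposition 3.6 and balance, each set $\{z\in G\mid e\in K(z)\}$ has measure at most $2\tau/n$ under both $\nu$ and $\mu_t$. Let $z,z'$ be independent, each with one of these two distributions. Summing over the members of $U(z')$ and of $U(z)$, we get
$$\Pr[z,z'\in G\text{ and they are incompatible}]\le4\tau^2/n.\tag{7}$$
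Hence both $\nu(G\setminus G')$ and $\mu_t(G\setminus G')$ have expectation at most $4m\tau^2/n\le4/\tau^2$.

Next we bound the expectation of $\sum_{c\text{ heavy}}\mu_t(W(c,j_c))$. Draw one more sample $z$ from $\mu_t$. The quantity in question is the expected number of heavy cells $c$ with $z\in W(c,j_c)$. This number never exceeds $\tau$, so the case $z\in G\setminus G'$ contributes at most $4/\tau$.

Suppose now that $z\in G'\cap W(c,j_c)$. Among the $m+1$ samples, the isolated ones are exactly $z$ and the members of $Z_0$. For $z'\in Z_0$, the processors in $K(z')$ write in step $t$ on $B_t$ as they do on $B+z'$. Therefore
$$p(z,c)<j_c\le p(z',c).$$
Thus $z$ is the unique minimizer of $p(\cdot,c)$ among the isolated samples. By symmetry this has probability at most $1/(m+1)\le\tau^4/n$. The sum over the heavy cells is at most $1/\tau$.

By balance, replacing $\mu_t$ by $\nu$ adds at most $1/n$ for each heavy cell, whatever the value of $j_c$. It follows that
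$$\mathbb E\,\nu(G'\setminus G'')\le5/\tau+1/\tau^5 .$$

Finally, if $z\in G''\setminus G_t$, then by (4) the set $K_t(z)$ contains more than $\tau^8/2$ processors. By (6), the integral of the number of processors in $K_t(z)$ over $G''$, with respect to $\nu$, is at most $2P\tau^6/n\le2\tau^7$. So $\nu(G''\setminus G_t)\le4/\tau$. The three losses add up to at most $10/\tau$. ∎

### 3.4 Two inputs with the same answer

**Theorem 3.8.** *Let $n\ge2$, $P\ge n$, and $q=\max\{2^{13},P/n\}$. An unrestricted PRAM with $P$ processors that decides the feasibility of $n$ inequalities in two variables with $w$-bit coefficients needs more than*
$$\min\left\{\frac{w-4}{5\log n},\ \frac13\log\frac{\log n}{4\log q}\right\}$$
*steps in the worst case.*

*Proof:* At least one step is needed, so assume that the minimum is at least 1, and let $T$ be its integer part. Then (1) holds. Suppose that the machine stops within $T$ steps, and perform the $T$ stages.

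By Proposition 3.7, the expectation of $\nu(\Omega\setminus G_T)$ times the indicator that all stages are balanced is at most $\sum_t10/\tau_{t-1}\le11/q$. By (5), there is an outcome in which all stages are balanced and $\nu(\Omega\setminus G_T)\le22/q$. Fix such an outcome.

Draw $z_1,z_2,z_3$ independently from $\nu$, and consider three requirements: all three lie in $G_T$; they are pairwise compatible; and no $K_T(z_i)$ contains the answer cell. By Proposition 3.6 and the argument for (7), the probability that some requirement fails is at most
$$\frac{66}q+\frac{6\tau_T^2}n+\frac{3\tau_T}n\le\frac{66}{8192}+\frac9{\sqrt n}<\frac1{48}.$$
By Proposition 3.1, some infeasible triple $Z$ meets all three requirements. By Definition 3.3(ii), the machine gives the same answer on $B_T+Z$ as on $B_T$. But $B_T+Z$ is infeasible and $B_T$ is feasible. ∎

## 4. Other dimensions

**Remark 4.1.** Theorem 3.8 fails for one variable. Replacing each bound $b/a$ by $\lfloor2^{2w}b/a\rfloor$ preserves the order of the bounds, so the problem reduces to maxima of $O(w)$-bit integers. For $w=\lceil\log n\log\log n\rceil$, these take $O(\log\log\log n)$ time on $n$ processors [5].

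With $O(nw)$ processors they take constant time, by a well-known method. Write the numbers as nonnegative integers of equal length, and let every number mark all its binary prefixes in a table. A number is maximal exactly when no marked string is obtained from one of its prefixes by changing a final 0 to 1.

With more than two variables, the extra variables can do the work of extra bits.

**Theorem 4.2.** *Let $2\le d\le n/4$ and $w\ge1$, and let $P,q$ be as in Theorem 3.8. Deciding the feasibility of $n$ inequalities in $d$ variables with $w$-bit coefficients requires*
$$\Omega\left(\min\left\{\frac{dw}{\log n},\ \log\frac{\log n}{\log q}\right\}\right)$$
*steps on an unrestricted PRAM with $P$ processors. The implied constant is absolute.*

*Proof:* We may assume that $d\ge3$. Let $r=\lfloor(d-1)/2\rfloor\ge d/4$. Use variables $v,u_0,\dots,u_{r-1},s_0,\dots,s_{r-1}$, subject to
$$s_0=1,\qquad s_{j+1}=2^ws_j,\qquad u_{j+1}=2^wu_j\qquad(0\le j<r-1).$$
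These equations take fewer than $n/2$ inequalities, which do not depend on the input.

Consider a red or blue constraint of Section 3 for the length $rw$. Let $X_j$ and $Y_j$ be the digits of $X$ and $Y$ in base $2^w$, each taken with the sign of its number. With $u=u_0$, we have
$$Xu+v-Y=\sum_jX_ju_j+v-\sum_jY_js_j .$$
The processor that holds the constraint can make this substitution by itself. Thus a machine for $d$ variables decides, in the same time, the instances of Section 3 with at least $n/2$ constraints and length $rw$. The proof of Theorem 3.8 uses only such instances. Additive constants are absorbed because at least one step is necessary. ∎

## 5. A matching algorithm in fixed dimension

In this section $d$ is fixed, constants may depend on $d$, and $\log n\le w\le\log^2n$. We use a *word PRAM*. It is given $n$ and $2^w$, and it performs addition, subtraction, multiplication, integer division, and comparison on $O(w)$-bit words in unit time. It does not matter which of several concurrent writers succeeds.

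A rational number is *short* if it is stored as a quotient of two $O(w)$-bit integers. Given a polytope defined by $N$ inequalities with short coefficients, $N^{O(1)}$ processors can list its vertices in constant time by exhaustive search. In the same way they can minimize a short linear function over it, and find a largest simplex spanned by its vertices.

### 5.1 Shrinking the search region

Let $F$ be defined by $O(n)$ inequalities with short coefficients and nonzero normals. Assume that $2d$ of them define a box contained in $[-L,L]^d$, where $L=2^{O(w)}$. Let $c\ne0$ be an integer vector with $O(w)$-bit entries, and let $1/\zeta$ be a positive $O(w)$-bit integer.

We maintain a set $R$ of these inequalities, which includes the box, and a multiple $\gamma$ of $\zeta$ with $|\gamma|\le2^{O(w)}$. The *search region* is
$$\Pi=\{x\mid x\text{ satisfies }R,\ c^Tx\le\gamma\}.$$
The set $R$ is stored in an array that may have empty entries, and $|R|$ denotes the length of this array.

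**Proposition 5.1.** *Let $2\le k\le n$, and suppose that $\Pi$ has positive volume. In constant time, $n+(|R|+k)^{O(1)}$ processors can append $O(k^{d+1})$ entries to $R$, and either keep $\gamma$, or find a short point $\bar x\in F\cap\Pi$ and set $\gamma=\zeta\lceil c^T\bar x/\zeta\rceil$, so that the new search region $\Pi'$ satisfies*
$$\operatorname{vol}\Pi'\le O(1/k)\operatorname{vol}\Pi+\zeta(2L)^{d-1}.$$

*Proof:* Find vertices $v_0,\dots,v_d$ of $\Pi$ that span a largest simplex. Introduce coordinates $u$ by
$$x=v_0+\sum_ju_j(v_j-v_0).$$
Replacing $v_j$ by a vertex with coordinates $u$ multiplies the volume of the simplex by $|u_j|$. In the new coordinates, therefore, $\Pi$ lies in $Q=[-1,1]^d$ and has volume at least $1/d!$.

Write each inequality of $F$ as $\alpha^Tu\le\beta$ with $\|\alpha\|_1=1$. Replace $\beta$ by the nearest number in $[-2,2]$, which does not change the set of points of $Q$ that satisfy the inequality. The *type* of the inequality is $(\lfloor k\alpha\rfloor,\lfloor k\beta\rfloor)$. There are $O(k^{d+1})$ types. One concurrent write selects a representative of each type that occurs, and we append the representatives, in their original form, to $R$.

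Put $\epsilon=(d+1)/k$. For two inequalities of the same type, the functions $\alpha^Tu-\beta$ differ by at most $\epsilon$ on $Q$. Let $\Pi^+$ be the set of points of $\Pi$ that satisfy all the representatives. Let $\Pi^-$ be the set of points of $\Pi$ with $\alpha^Tu\le\beta-\epsilon$ for every representative. Then $\Pi^-\subseteq F$.

If $\Pi^-$ is empty, keep $\gamma$ and put $S=\Pi^+$. Otherwise let $\bar x$ be a vertex of $\Pi^-$ that minimizes $c^Tx$, update $\gamma$, and put $S=\{x\in\Pi^+\mid c^Tx\le c^T\bar x\}$.

The set $S$ contains no translate of $\epsilon Q$. Indeed, the center of such a cube would belong to $\Pi^-$. Being interior to $S$, it would also have a smaller objective value than $\bar x$. So $S$ has inradius $O(1/k)$ in the coordinates $u$. The volume of a convex body is at most its inradius times its surface area, and the surface area of $S$ is at most that of $Q$. Hence $\operatorname{vol}S=O(1/k)\operatorname{vol}\Pi$, in either system of coordinates.

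On $\Pi'\setminus S$ the objective lies in an interval of length $\zeta$. Since $|c_j|\ge1$ for some $j$, this set has volume at most $\zeta(2L)^{d-1}$. ∎

Only original inequalities and the integer $\gamma/\zeta$ enter the next round. The numbers therefore do not grow longer when the procedure is repeated.

### 5.2 Recovering the exact solution

Consider the problem of minimizing $c^Tx$ subject to $a_i^Tx\le b_i$, with $w$-bit coefficients. Inequalities with $a_i=0$ are checked and dropped. We then make two standard reductions.

By Cramer's rule, there is an integer $D=2^{O(w)}$ such that $[-D,D]^d$ contains a feasible point if there is one, and an optimal point if there is one. We solve the problem once within this box and once within $[-2D,2D]^d$. The optimum is a convex nonincreasing function of the size of the box. Hence a feasible problem is unbounded exactly when the two values differ.

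Next we replace $c$ by $E^dc+(E^{d-1},\dots,E,1)$, for a sufficiently large integer $E=2^{O(w)}$. This makes the lexicographically least optimal vertex the only optimum.

We may thus assume that the data are $O(w)$-bit integers, that $c\ne0$, that the inequalities include a box, and that a feasible problem has a unique optimum $x^*$. Let $\Delta=2^{O(w)}$ be an integer bound on the absolute values of all subdeterminants of the matrix with rows $a_i$ and $c$. Put
$$\xi=\frac1{4d^2\Delta^3},\qquad F=\{x\mid a_i^Tx\le b_i+\xi\text{ for all }i\}.$$

We use the following case of [15, Theorem 10.5]. Let $A$ be an integer matrix with $d$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Ax\le b'$ is solvable, then every solution of $Ax\le b''$ is within $\ell_\infty$-distance $d\Delta\|b'-b''\|_\infty$ of a solution of $Ax\le b'$.

**Proposition 5.2.** *If the problem is infeasible, then $F=\emptyset$. Otherwise, given a short point $\bar x\in F$ with $c^T\bar x\le c^Tx^*+\xi$, we can find $x^*$ in constant time with $n$ processors.*

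*Proof:* In the infeasible case, Farkas' lemma and Cramer's rule give at most $d+1$ positive integer multipliers $y_i\le\Delta$ with $\sum y_ia_i=0$ and $\sum y_ib_i\le-1$. Since $(d+1)\Delta\xi<1$, they also show that $F$ is empty.

In the feasible case, apply the cited theorem to the constraints together with $c^Tx\le c^Tx^*$. The only solution of this system is $x^*$, so $\|\bar x-x^*\|_\infty\le d\Delta\xi$. Hence $|a_i^T(\bar x-x^*)|\le1/(4\Delta)$ for every $i$.

Every slack at $x^*$ is either 0 or at least $1/\Delta$. Thus constraint $i$ is tight at $x^*$ exactly when $b_i-a_i^T\bar x<1/(2\Delta)$. With $d$ successive concurrent writes we select $d$ tight constraints with linearly independent normals, and we solve the resulting equations. ∎

**Theorem 5.3.** *Let $d$ be fixed and let $\log n\le w\le\log^2n$. A word PRAM with $n$ processors solves linear programs with $d$ variables, $n$ inequalities, and $w$-bit coefficients deterministically in $O(w/\log n)$ time. It returns an exact optimal solution, or reports that the program is infeasible or unbounded.*

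*Proof:* We may assume that $n$ is large. Take $L=2D+1$, and put
$$\rho=\frac{\xi}{d\Delta},\qquad V=\frac{\rho^d}{d!}.$$
Choose $\zeta$ so that $\zeta(2L)^{d-1}\le V/4$. Initially $R$ consists of the box inequalities of $F$, and $\gamma$ is an integer that exceeds $c^Tx+1$ throughout that box.

Apply Proposition 5.1 repeatedly with $k=\lfloor n^{1/C}\rfloor$, where $C$ is a large integer constant. Stop when no simplex spanned by vertices of $\Pi$ has volume at least $V$. After $j$ rounds,
$$\operatorname{vol}\Pi\le k^{-j/2}(2L)^d+V/2 .$$
So we stop within $O(w/\log n)$ rounds. Throughout, $|R|=O(k^{d+1}\log n)$, and $n$ processors suffice if $C$ is large enough.

If the problem is infeasible, then $F$ is empty and no point $\bar x$ is ever found. Suppose that it is feasible. By the first paragraph of the proof of Proposition 5.1, the final region has volume less than $2^dd!\,V=(2\rho)^d$. It therefore omits a point of the cube $x^*+[-\rho,\rho]^d$. Every point of this cube lies in $F$ and has objective value at most $c^Tx^*+\xi$. It follows that $\gamma<c^Tx^*+\xi$.

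Hence $\gamma$ has been updated, and the last point $\bar x$ found satisfies $c^T\bar x\le\gamma<c^Tx^*+\xi$. Proposition 5.2 now yields $x^*$. ∎

A word PRAM in which the least-numbered writer succeeds is a special case of Definition 2.1. Theorems 3.8 and 5.3 thus give the following.

**Corollary 5.4.** *For every fixed $d\ge2$ and $\log n\le w\le\log n\log\log n$, the deterministic time of linear programming with $d$ variables, $n$ inequalities, and $w$-bit coefficients on $n$ processors is $\Theta(w/\log n)$, both on the word PRAM and on the unrestricted PRAM.*
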